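# Distribution-on-Distribution Regression with Valid Gaussian Predictions: Positive Maps and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okano and Imaizumi regress one Gaussian distribution on another through a linear map between Wasserstein tangent spaces. In dimension $d$ this map has order $d^4$ coefficients, and estimating an unrestricted one takes order $d^2$ observations. We ask what changes if the map must send every Gaussian distribution to a valid prediction. Its covariance component is then exactly a positive subunital map. For bounded tangent vectors, we prove that the minimax squared Wasserstein error per coordinate of this component is, up to constants,
$$\min\Big\{1,\ \sqrt{\frac{\log d}{n}}+\theta,\ \sqrt{\frac dn},\ \frac{d^2}{n}\Big\},$$
where $\theta\ge1/d$ bounds the variance of the first principal component of the predictor. Thus $n\gg d$ observations suffice for every design, and $n\gg\log d$ suffice for well-spread designs, with no rank or sparsity assumption. The rate is attained in polynomial time. The main tool is a structure theorem: every positive subunital map lies within Frobenius distance $\sqrt{6d}$ of a completely positive map.

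## 1. Introduction

In distribution-on-distribution regression, the predictor and the response are both probability distributions. For multivariate Gaussians, Okano and Imaizumi [1] represent each distribution by its optimal transport map from a Fréchet mean, and they fit a linear model between the resulting matrices. The coefficient is a tensor of order four. For high dimensions they propose a low-rank restriction on it.

The matrices that represent Gaussian distributions fill a translated cone, so a general coefficient tensor sends some Gaussian predictors to matrices that represent nothing. In [1], the regression function is required to lie in this cone with probability one, and fitted values outside it are pulled back. This leads to a question. *Which tensors define a regression map on the whole Gaussian space, and how hard is it to learn one?*

We call these maps admissible. Their covariance components form a convex body of full dimension, so admissibility removes none of the covariance parameters. Nevertheless, it can lower the sample complexity from $d^2$ to $\log d$. We prove three results.

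1. Every admissible map is a completely positive map plus a small remainder (Theorem 1).
2. A one-pass algorithm exploits this decomposition under a fourth-moment condition (Theorem 2).
3. Matching lower bounds give the minimax rate for all $n$, $d$ and $\theta\ge1/d$, including the logarithm (Theorem 3). For the best-spread designs, the risk stays at order $1/d$ throughout $d^2\log d\le n\le d^3$. This plateau is caused by positive maps that are not completely positive.

Section 2 gives background, and Section 3 describes the model and its structure. Section 4 presents the algorithms, Section 5 analyzes their error, and Section 6 concludes. Proofs are in the Appendix.

### 1.1. Related Studies

Tangent-space regression for univariate distributions was developed in [2]. A multivariate model based on a single transport map is studied in [3], and [4, 5] treat Gaussian responses with Euclidean predictors. We know of no earlier minimax analysis of admissible maps.

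Positivity is known to regularize trace regression, which has a scalar response [6]. For matrix responses, the closest work is Kadri et al. [7]. They assume complete positivity and Kraus rank $r$, and obtain a generalization bound of order $\sqrt{d_1d_2r/n}$, up to logarithms, for entrywise bounded losses. Matrix multiplicative weights have also been applied to learning quantum channels [8]. These two works rely on complete positivity, which the geometry of [1] does not provide.

The two notions of positivity are far apart in other respects. Completely positive maps occupy a vanishing fraction of the volume of positive maps [9, 10]. Testing positivity amounts to minimizing a biquadratic form over two spheres, which is NP-hard [11]. Theorem 1 shows that the two classes are nevertheless close in the norm that governs prediction. Dimension-free Frobenius approximations of a different kind occur in recent de Finetti theorems; see [12] and the references there.

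### 1.2. Notation

$\mathrm{Sym}(d)$ is the space of real symmetric $d\times d$ matrices, and $\preceq$ is the semidefinite order. We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $\mathrm{sym}A=(A+A^\top)/2$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 2. Background

### 2.1. The Gaussian Space and its Linearization

Fix a reference measure $N(m_*,\Sigma_*)$ with $\Sigma_*\succ0$. As in [1], put
$$\varphi\,N(m,\Sigma)=(m-Sm_*,\,S-I),\qquad S=\Sigma_*^{-1/2}(\Sigma_*^{1/2}\Sigma\Sigma_*^{1/2})^{1/2}\Sigma_*^{-1/2}.$$
This is a bijection from the Gaussian distributions onto $\mathbb R^d\times\mathcal C_d$, where
$$\mathcal C_d=\{V\in\mathrm{Sym}(d):V\succeq-I\}.$$
For centered distributions we drop the first component. The inverse is then $\xi V=N(0,(I+V)\Sigma_*(I+V))$. The following comparison with the 2-Wasserstein distance $d_W$ is a Gaussian case of standard stability estimates for transport maps.

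**Lemma 1.** *For $V,V'\in\mathcal C_d$, we have $d_W^2(\xi V,\xi V')\le\lambda_{\max}(\Sigma_*)\|V-V'\|_F^2$. If $\|V\|,\|V'\|\le1/4$, then also $d_W^2(\xi V,\xi V')\ge\frac35\lambda_{\min}(\Sigma_*)\|V-V'\|_F^2$.*

### 2.2. Positive and Completely Positive Maps

A linear map $\Phi:\mathrm{Sym}(d_1)\to\mathrm{Sym}(d_2)$ is *positive* if $V\succeq0$ implies $\Phi(V)\succeq0$. It is *subunital* if $\Phi(I)\preceq I$. For $C\in\mathrm{Sym}(d_1d_2)$ with $d_2\times d_2$ blocks $C_{ij}$, define
$$\Psi_C(V)=\sum_{i,j}V_{ij}C_{ij},\qquad\text{so that}\qquad\langle\Psi_C(V),G\rangle=\langle C,V\otimes G\rangle.$$
A map is *completely positive* if it equals $\Psi_C$ for some $C\succeq0$. Positivity says that the form $y^\top\Phi(xx^\top)y$ is nonnegative, and complete positivity says that it is a sum of squares [10].

## 3. Model

### 3.1. Admissible Regression Maps

Let $\Gamma:\mathbb R^{d_1}\times\mathrm{Sym}(d_1)\to\mathbb R^{d_2}\times\mathrm{Sym}(d_2)$ be linear, and write its matrix component as $\Lambda(a)+\Phi(V)$. We call $\Gamma$ *admissible* if it maps $\mathbb R^{d_1}\times\mathcal C_{d_1}$ into $\mathbb R^{d_2}\times\mathcal C_{d_2}$.

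**Proposition 1.** *$\Gamma$ is admissible if and only if $\Lambda=0$ and $\Phi$ is positive and subunital. In that case $\|\Phi(V)\|\le\|V\|$ for all $V$.*

The squared Wasserstein distance is the sum of a mean term and a covariance term. Admissibility leaves the mean as an ordinary multivariate regression, so from now on we consider centered distributions. We also call a positive subunital $\Phi$ admissible.

Let $X\in\mathcal C_{d_1}$ and $Y\in\mathcal C_{d_2}$ represent the predictor and the response relative to their Fréchet means, so that $\mathbb EX=0$ and $\mathbb EY=0$. As in the theory of [1], these means are known and nonsingular, and the distributions are observed directly. The model is
$$\mathbb E[Y\mid X]=\Phi(X).\tag{1}$$

**Remark 1.** Since $\mathcal C_{d_2}$ is closed and convex, (1) forces $\Phi$ to map the support of $X$ into $\mathcal C_{d_2}$. Hence *admissibility is automatic when the predictor has full support in $\mathcal C_{d_1}$*.

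### 3.2. Idea: Admissible Maps are Nearly Completely Positive

**Theorem 1 (Structure).** *Every admissible $\Phi$ can be written as $\Psi_C+\Psi_R$, with $C,R\in\mathrm{Sym}(d_1d_2)$ and*
$$C\succeq0,\qquad\Psi_C(I)\preceq2I,\qquad\|R\|_F^2\le6d_2.$$

The bound does not depend on $d_1$. For scale, any matrix representing the identity map on $\mathrm{Sym}(d)$ has squared Frobenius norm at least $d(d+1)/2$.

To prove the theorem, we factor $\Phi(xx^\top)=A(x)A(x)^\top$. Complete positivity means that $A$ can be chosen linear in $x$. We show that positivity gives a nonlinear $A$ whose Gaussian Dirichlet energy is essentially at most twice the bound for a linear one. The Gram matrix of its derivatives is $C$, and its Hermite expansion controls $R$.

## 4. Algorithms

We observe independent copies $(X_t,Y_t)$, $t=1,\dots,n$, of $(X,Y)$.

**Algorithm A.** Let $\Pi_X$ be the Frobenius projection onto $\{V\in\mathcal C_{d_2}:\|V\|\le\|X\|\}$, which clips eigenvalues. Put $\rho(S)=e^S/(1+\mathrm{tr}\,e^S)$. Given $\eta>0$ and $\gamma\ge0$, start from $S_1=0$ and set
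$$f_t(X)=\Pi_X\big(\Psi_{2d_2\rho(\eta S_t)+\gamma S_t}(X)\big),\qquad S_{t+1}=S_t+X_t\otimes\big(Y_t-f_t(X_t)\big).$$
The output is $\hat f=n^{-1}\sum_{t=1}^nf_t$.

The two terms in the subscript track $C$ and $R$, by the matrix exponentiated gradient [13] and by ordinary gradient steps. Updating with a clipped residual follows the idea of [14]. The main cost is $n$ exponentials of matrices of order $d_1d_2$.

**Algorithm B.** To predict at $X$, fit unrestricted linear least squares to the sample augmented by the pair $(X,0)$. Let $\hat f(X)$ be the projection onto $\mathcal C_{d_2}$ of the fitted value at $X$. This is the unregularized Vovk–Azoury–Warmuth predictor; see [15].

Both algorithms predict the Gaussian distribution $\xi\hat f(X)$.

## 5. Analysis of Prediction Error

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of the covariance of the response's Fréchet mean. We use the out-of-sample risk per coordinate,
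$$\mathcal R(\hat f)=\frac1{d_2}\,\mathbb E\,d_W^2\big(\xi\hat f(X),\,\xi\Phi(X)\big),$$
where the expectation is over the sample and an independent $X$. The spread of the design is measured by a number $\theta$ such that
$$\mathbb E\langle X,H\rangle^2\le\theta\|H\|_F^2\qquad\text{for all }H\in\mathrm{Sym}(d_1).\tag{2}$$
If the eigenvalues of $X$ have order one, the smallest such $\theta$ lies between order $1/d_1$ and order $d_1$.

**Theorem 2 (Upper Bounds).** *Suppose that (1) and (2) hold, $\Phi$ is admissible, and $\mathbb E[\|X\|^2(\|X\|+\|Y\|)^2]\le K^2$. Put $\ell=\log(1+d_1d_2)$ and $\eta=\sqrt{2\ell/n}/K$.*

*(i) Algorithm A with $\gamma=0$ satisfies $\mathcal R(\hat f)\le6\lambda_+\big(K\sqrt{\ell/n}+\theta\big)$. If $\Phi$ is completely positive, the term $\theta$ can be omitted.*

*(ii) Algorithm A with $\gamma=\sqrt{6/(nd_1)}/K$ satisfies $\mathcal R(\hat f)\le3\lambda_+K\big(\sqrt\ell+\sqrt{d_1}\big)/\sqrt n$.*

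*(iii) If $\|Y\|\le1$, Algorithm B satisfies $\mathcal R(\hat f)\le2\lambda_+d_1(d_1+1)/(n+1)$. This part holds for every linear $\Phi$ satisfying (1).*

For example, let $d_1=d_2=d$, and let $I+X$ be a Wishart matrix with $d$ degrees of freedom and mean $I$. This design has full support, $\theta=2/d$ and $\mathbb E\|X\|^4\lesssim1$. If $\mathbb E\|Y\|^4\lesssim1$, Remark 1 shows that model (1), with no structural assumption on $\Phi$, can be learned with risk $\lesssim\lambda_+(\sqrt{\log d/n}+1/d)$.

We now show that these bounds are sharp. Let $d_1=d_2=d$. Let $\mathcal P_{\rm lin}$ be the class of laws with $\mathbb EX=0$ and $\|X\|,\|Y\|\le1$ that satisfy (2), and satisfy (1) for some linear $\Phi$. The norm bounds say that the transport maps are 2-Lipschitz. The subclass $\mathcal P_{\rm adm}$ requires $\Phi$ to be admissible, and $\mathcal P_{\rm cp}$ requires it to be admissible and completely positive. Write $\mathfrak M_\bullet=\inf_{\hat f}\sup_{\mathcal P_\bullet}\mathcal R(\hat f)$.

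**Theorem 3 (Minimax Rates).** *Let $d\ge2$, $n\ge1$ and $\theta\ge1/d$. Then $\lambda_-r_\bullet\lesssim\mathfrak M_\bullet\lesssim\lambda_+r_\bullet$, where*
$$r_{\rm adm}=\min\Big\{1,\ \sqrt{\frac{\log d}n}+\theta,\ \sqrt{\frac dn},\ \frac{d^2}n\Big\},\qquad r_{\rm lin}=\min\Big\{1,\frac{d^2}n\Big\}.$$
*For $n\le d^3$, the same holds with $r_{\rm cp}=\min\{1,\sqrt{\log d/n}\}$.*

For $\theta=1/d$ the orders are as follows.

| Sample size | Linear | Admissible | Completely positive |
|---|---|---|---|
| $\log d\le n\le d^2\log d$ | $\min\{1,d^2/n\}$ | $\sqrt{\log d/n}$ | $\sqrt{\log d/n}$ |
| $d^2\log d\le n\le d^3$ | $d^2/n$ | $1/d$ | $\sqrt{\log d/n}$ |
| $n\ge d^3$ | $d^2/n$ | $d^2/n$ | not treated |

For $\theta\ge1$, the admissible rate is $\sqrt{d/n}$ on $d\le n\le d^3$. For comparison, the in-sample bound of [1, Theorem 1], rescaled to noise of total variance $d$, reads $d^4/n$ in our normalization. The formula for $r_{\rm lin}$ shows that a sharper analysis of the unrestricted model cannot give consistency below $n\asymp d^2$. The gain comes from admissibility.

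**Remark 2.** The order of the remainder in Theorem 1 is optimal for $d_1=d_2=d$. A bound $\|R\|_F^2=o(d)$ would give risk $o(1/d)$ at $n=d^3$ and $\theta=1/d$ in the proof of Theorem 2(i), contradicting Theorem 3.

## 6. Conclusion

Requiring valid predictions on the whole Gaussian space acts as a strong shape constraint on the covariance component of the model of [1]. We determined the resulting minimax rate and attained it without ever testing positivity. Our predictors are always valid Gaussians, although they need not be linear in $X$. We have not treated estimated Fréchet means or distributions observed through samples.

## Appendix A. Proofs

### A.1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Put $T=I+V$ and $T'=I+V'$. The coupling $(Tx,T'x)$ with $x\sim N(0,\Sigma_*)$ gives the upper bound.

For the lower bound, write an optimal coupling as $(Tx,T'x')$ with $x,x'\sim N(0,\Sigma_*)$. Since $2x^\top T'x'\le x^\top T'x+x'^\top T'x'$,
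$$\tfrac43d_W^2\ge\mathbb E\|T^{-1/2}(Tx-T'x')\|^2\ge\mathrm{tr}\big[(T-2T'+T'T^{-1}T')\Sigma_*\big]=\|T^{-1/2}(T-T')\Sigma_*^{1/2}\|_F^2.$$
The right side is at least $\frac45\lambda_{\min}(\Sigma_*)\|V-V'\|_F^2$. ∎

*Proof of Proposition 1.* Suppose that $\Gamma$ is admissible. Then $t\Lambda(a)\succeq-I$ for all real $t$, so $\Lambda=0$. For $V\succeq0$ we have $t\Phi(V)\succeq-I$ for all $t>0$, so $\Phi(V)\succeq0$. Taking $V=-I$ gives $\Phi(I)\preceq I$.

Conversely, $\Phi(V)=\Phi(V+I)-\Phi(I)\succeq-I$ on $\mathcal C_{d_1}$. For the norm bound, apply $\Phi$ to $-\|V\|I\preceq V\preceq\|V\|I$. ∎

### A.2. Proof of Theorem 1

Square roots of smooth positive semidefinite matrix functions are classically locally Lipschitz [16]. We need a dimension-free bound for quadratic functions. Its last step is the familiar comparison of the Wigner–Yanase and Bures metrics.

**Lemma 2.** *Let $\Phi$ be linear, and suppose that $M(x)=\Phi(xx^\top)\succ0$ for $x\ne0$. Then, for $x\ne0$ and every $h$,*
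$$\|\partial_h(M^{1/2})(x)\|_F^2\le2\,\mathrm{tr}M(h).$$
*In particular, $M^{1/2}$ is Lipschitz.*

*Proof.* Write $M=M(x)$ and $\dot M=\partial_hM(x)$. Let $L=\sum_kt_kv_kv_k^\top$ be the spectral decomposition of the symmetric solution of $LM+ML=\dot M$. Then $\mathrm{tr}(L\dot M)=2\,\mathrm{tr}(L^2M)$. Since $M(h-tx)=M(h)-t\dot M+t^2M$,
$$0\le\sum_kv_k^\top M(h-t_kx)v_k=\mathrm{tr}M(h)-\tfrac12\mathrm{tr}(L\dot M).$$
In an eigenbasis of $M$, with eigenvalues $\mu_a$, it follows that
$$\|\partial_h(M^{1/2})\|_F^2=\sum_{a,b}\frac{\dot M_{ab}^2}{(\sqrt{\mu_a}+\sqrt{\mu_b})^2}\le\sum_{a,b}\frac{\dot M_{ab}^2}{\mu_a+\mu_b}=\mathrm{tr}(L\dot M)\le2\,\mathrm{tr}M(h).\qquad∎$$

*Proof of Theorem 1.* We have $\mathrm{tr}\,C=\mathrm{tr}\,\Psi_C(I)$, so the pairs $(C,R)$ below lie in a compact set and we may pass to limits. Replacing $\Phi$ by $(1-\tau)\Phi+\tau\,\mathrm{tr}(\cdot)I/d_1$, we may therefore assume that $M(x)=\Phi(xx^\top)\succ0$ for $x\neq0$. It also suffices to obtain the constants $b$ and $b(b+1)$ in place of $2$ and $6$, for each $b\in(2,3)$.

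**Step 1: a factor of small energy.** Let $g\sim N(0,I_{d_1})$. A *factor* is a Lipschitz matrix function $A$, with $d_2$ rows and any finite number of columns, such that $AA^\top=M$. Its energy is
$$\mathcal E(A)=\sum_i\mathbb E\big[\partial_iA(g)\,\partial_iA(g)^\top\big]\succeq0.$$
The set of energies is convex, because $[\sqrt t\,A,\sqrt{1-t}\,A']$ is a factor whenever $A$ and $A'$ are.

For $N\succ0$, consider the factor $A_N=N^{-1/2}(N^{1/2}MN^{1/2})^{1/2}$. Lemma 2, applied to $N^{1/2}\Phi(\cdot)N^{1/2}$, gives
$$\langle N,\mathcal E(A_N)\rangle\le2\sum_i\langle N,M(e_i)\rangle=2\langle N,\Phi(I)\rangle\le2\,\mathrm{tr}N.\tag{3}$$

We claim that some factor has $\mathcal E(A)\prec bI$. Otherwise, we can separate the set of energies from the open convex set $\{B:B\prec bI\}$. This gives a nonzero $N\succeq0$ with $\langle N,\mathcal E(A)\rangle\ge b\,\mathrm{tr}N$ for every factor $A$. But (3) yields $\langle N,\mathcal E(A_{N+\tau I})\rangle\le2\,\mathrm{tr}N+2\tau d_2$, a contradiction for small $\tau>0$.

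Fix such a factor and define $C_{ij}=\mathbb E[\partial_iA\,\partial_jA^\top]$. Then $C\succeq0$ and $\Psi_C(I)=\mathcal E(A)\preceq bI$.

**Step 2: the remainder.** Put $\Phi_{ij}=\Phi(\mathrm{sym}(e_ie_j^\top))$ and $R_{ij}=\Phi_{ij}-\mathrm{sym}\,C_{ij}$. Then $R$ is symmetric and $\Phi=\Psi_C+\Psi_R$.

Expand $A=\sum_{k\ge0}A_k$ in Hermite polynomials, with $A_k$ the component of degree $k$. Orthogonality and Gaussian integration by parts give
$$\sum_k(k+1)\,\mathbb E[A_kA_k^\top]=\Phi(I)+\mathcal E(A)\preceq(b+1)I,\qquad\sum_kk\,\mathbb E\|A_k\|_F^2=\mathrm{tr}\,\mathcal E(A)\le bd_2,\tag{4}$$
as well as $\sum_{i,j}\mathbb E\|\partial_i\partial_jA_k\|_F^2=k(k-1)\,\mathbb E\|A_k\|_F^2$.

For the polynomial $P=\sum_{k\le r}A_k$, integrating by parts twice gives
$$\tfrac12\mathbb E\big[(g_ig_j-\delta_{ij})PP^\top\big]=\mathrm{sym}\,\mathbb E[\partial_iP\,\partial_jP^\top]+\mathrm{sym}\sum_{k\le r-2}\mathbb E\big[(\partial_i\partial_jA_{k+2})A_k^\top\big].$$
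As $r\to\infty$, $P\to A$ in the Gaussian Sobolev space $W^{1,2}$, and multiplication by $g_i$ is bounded from $W^{1,2}$ to $L^2$. The left side therefore tends to $\frac12\mathbb E[(g_ig_j-\delta_{ij})M(g)]=\Phi_{ij}$. The first term on the right tends to $\mathrm{sym}\,C_{ij}$, so the last term tends to $R_{ij}$. By the Cauchy–Schwarz inequality and (4),
$$\begin{aligned}\|R\|_F^2&=\sum_k\sum_{i,j}\mathbb E\langle R_{ij}A_k,\,\partial_i\partial_jA_{k+2}\rangle\\&\le\Big(\sum_k(k+1)\sum_{i,j}\mathbb E\|R_{ij}A_k\|_F^2\Big)^{1/2}\Big(\sum_k(k+2)\,\mathbb E\|A_{k+2}\|_F^2\Big)^{1/2}\\&\le\sqrt{b+1}\,\|R\|_F\sqrt{bd_2}.\end{aligned}$$
Hence $\|R\|_F^2\le b(b+1)d_2$. ∎

### A.3. Proof of Theorem 2

Take $C$ and $R$ from Theorem 1, or take $R=0$ if $\Phi$ is completely positive. In both cases $\mathrm{tr}\,C\le2d_2$. Put
$$\Delta_t=\Phi(X_t)-f_t(X_t),\qquad L_t=X_t\otimes(Y_t-f_t(X_t)),\qquad U=\sum_t\mathbb E\|\Delta_t\|_F^2.$$
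Lemma 1 and convexity give $\mathcal R(\hat f)\le\lambda_+U/(nd_2)$. Because of the clipping, $\mathbb E\|L_t\|^2\le K^2$ and $\mathbb E\|L_t\|_F^2\le d_1d_2K^2$.

Let $F_t$ be the value of $f_t(X_t)$ before clipping. By Proposition 1, $\Phi(X_t)$ belongs to the convex set onto which $\Pi_{X_t}$ projects. Therefore $\|\Delta_t\|_F^2\le\langle\Delta_t,\Phi(X_t)-F_t\rangle$. Given the past and $X_t$, the residual $Y_t-f_t(X_t)$ has mean $\Delta_t$. Hence $U\le U_1+U_2$, where
$$U_1=\mathbb E\sum_t\langle L_t,\,C-2d_2\rho(\eta S_t)\rangle,\qquad U_2=\mathbb E\sum_t\langle L_t,\,R-\gamma S_t\rangle.$$

Let $\psi(S)=\log(1+\mathrm{tr}\,e^S)$. The Golden–Thompson inequality and Hoeffding's lemma, applied to $0\oplus S$ and $0\oplus B$, give
$$\psi(S+B)\le\psi(S)+\langle\rho(S),B\rangle+\tfrac12\|B\|^2.$$
Moreover, $\psi(0)=\ell$ and $\psi(S)\ge\langle C,S\rangle/(2d_2)$. Telescoping along $\eta S_t$ yields
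$$U_1\le2d_2\big(\ell/\eta+\eta nK^2/2\big)=2d_2K\sqrt{2n\ell}.$$

*(i)* Applying (2) to each entry gives $\mathbb E\|\Psi_R(X)\|_F^2\le\theta\|R\|_F^2\le6\theta d_2$. For $\gamma=0$ we thus have
$$U_2=\sum_t\mathbb E\langle\Delta_t,\Psi_R(X_t)\rangle\le U/2+3n\theta d_2.$$
Hence $U/(nd_2)\le4K\sqrt{2\ell/n}+6\theta$. If $R=0$, then $U_2=0$.

*(ii)* Expanding $\|S_{n+1}\|_F^2$ gives
$$\sum_t\langle L_t,R-\gamma S_t\rangle=\langle S_{n+1},R\rangle-\frac\gamma2\|S_{n+1}\|_F^2+\frac\gamma2\sum_t\|L_t\|_F^2\le\frac{\|R\|_F^2}{2\gamma}+\frac\gamma2\sum_t\|L_t\|_F^2.$$
So $U_2\le d_2K\sqrt{6nd_1}$, which proves the claim.

*(iii)* Let $(X_{n+1},Y_{n+1})$ be the test pair. Let $(h_{ij})$ be the hat matrix of all $n+1$ predictors, an orthogonal projection of rank at most $d_1(d_1+1)/2$. Put $E_j=Y_j-\Phi(X_j)$. When pair $i$ is held out, the prediction error before projection is
$$\sum_{j\ne i}h_{ij}Y_j-\Phi(X_i)=\sum_jh_{ij}E_j-h_{ii}Y_i.$$
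Given the predictors, the expected squared norms sum to at most $2d_2\sum_{i,j}h_{ij}^2+2d_2\sum_ih_{ii}^2\le2d_2d_1(d_1+1)$. Projection does not increase the error, since $\Phi(X_i)\in\mathcal C_{d_2}$. Exchangeability and Lemma 1 finish the proof. ∎

### A.4. Proof of Theorem 3

The upper bounds follow from Theorem 2 with $K=2$, together with the predictor $\hat f=0$.

For the lower bounds, additive Gaussian noise is unavailable because it leaves $\mathcal C_d$. We use a bounded substitute.

**Lemma 3.** *For each $k\ge1$ there are laws $Q_V$ on $\{Y\in\mathrm{Sym}(k):\|Y\|\le1\}$, indexed by $\|V\|\le1/4$, such that $Q_V$ has mean $V$ and $\mathrm{KL}(Q_V,Q_{V'})\le128k\|V-V'\|_F^2$.*

*Proof.* Let $G$ be standard Gaussian in $(\mathrm{Sym}(k),\|\cdot\|_F)$, so that $\mathbb E\|G\|\le2\sqrt k$. Put $Z=G/(8\sqrt k)$. Then $\mathbb E\|Z\|\le1/4$ and $\mathbb P(\|Z\|>1/2)\le1/2$.

Let $\pi$ be the Frobenius projection onto the operator-norm unit ball. For $\|T\|\le1/2$, define $\beta(T)=\mathbb E(\mathrm{id}-\pi)(T+Z)$. Then $\|\beta(T)\|\le\mathbb E\|Z\|\le1/4$. The map $\mathrm{id}-\pi$ is 1-Lipschitz in Frobenius norm and vanishes on the unit ball, so $\beta$ is $\frac12$-Lipschitz.

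Thus $T\mapsto V+\beta(T)$ is a contraction of $\{\|T\|\le1/2\}$. Its fixed point $T_V$ satisfies $\|T_V-T_{V'}\|_F\le2\|V-V'\|_F$. Let $Q_V$ be the law of $\pi(T_V+Z)$. Its mean is $T_V-\beta(T_V)=V$. By data processing, the divergence is at most $32k\|T_V-T_{V'}\|_F^2$. ∎

We use the following reduction. Suppose that a class contains $J\ge4$ laws $P_j$ with a common design and with $\|\Phi_j(X)\|\le1/4$. Suppose also that, for $j\ne k$,
$$d^{-1}\,\mathbb E\|\Phi_j(X)-\Phi_k(X)\|_F^2\ge\delta,\qquad n\,\mathrm{KL}(P_j,P_k)\le\tfrac14\log J.\tag{5}$$
By Fano's inequality, every test errs with average probability at least $1/4$. Lemma 1 and the triangle inequality then give $\mathfrak M\gtrsim\lambda_-\delta$.

We also use a packing fact. Any set containing half of $\{\pm1\}^N$ has at least $\frac12e^{N/8}$ points at pairwise Hamming distance above $N/4$. Indeed, by Hoeffding's inequality a ball of radius $N/4$ has measure at most $e^{-N/8}$.

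**Step 1: bounded dimension.** Take $X=\pm I/d$ with equal probabilities, $\Phi_j=j\,\mathrm{id}/(64\sqrt n)$ for $j=1,\dots,4$, and $Y\sim Q_{\Phi_j(X)}$. These laws lie in $\mathcal P_{\rm cp}$ and satisfy (5) with $\delta\asymp1/(nd^2)$. This proves all three lower bounds for bounded $d$. From now on, $d$ exceeds a large absolute constant.

**Step 2: completely positive maps.** We embed the convex aggregation problem [17] by means of Pauli matrices. Choose $D=2^k$ with $2D\le d<4D$. For $a=(a',a'')\in\mathbb F_2^{2k}$, define an orthogonal $D\times D$ matrix by $W_ae_x=(-1)^{a''\cdot x}e_{x+a'}$, $x\in\mathbb F_2^k$. Set
$$T_a=\begin{pmatrix}0&W_a\\W_a^\top&0\end{pmatrix}\oplus0_{d-2D},\qquad O_b=W_b\oplus W_b\oplus I_{d-2D}.$$
Then $\langle T_a,T_b\rangle=2D\delta_{ab}$ and $O_bT_aO_b^\top=\chi_b(a)T_a$. Here the functions $\chi_b(a)=(-1)^{a'\cdot b''+a''\cdot b'}$ are the $D^2$ orthonormal characters.

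Let $X=\pm T_a/3$, with the sign and $a$ uniform and independent. Condition (2) holds because $2/(9D)\le1/d$. Also $\|X\|_F^2\ge d/18$.

Let $n\le d^3$, $s=\lceil\sqrt{n/\log d}\,\rceil$ and $\epsilon=1/100$. For an $s$-element set $B\subset\mathbb F_2^{2k}$, put
$$\Phi_B(V)=\frac\epsilon s\sum_{b\in B}O_bVO_b^\top,\qquad f_B=\frac\epsilon s\sum_{b\in B}\chi_b.$$
The map $\Phi_B$ is completely positive and subunital, and $\Phi_B(X)=f_B(a)X$. Let $Y=yX$, where $y\sim Q_{f_B(a)}$ is scalar.

A uniformly random $s$-set meets a given one in more than $s/2$ points with probability at most $2^s(s/D^2)^{s/2}$. A maximal family with $|B\triangle B'|\ge s$ therefore has
$$\log J\ge\frac s2\log\frac{D^2}{4s}\ge\frac s8\log d,$$
since $D^2/(4s)\ge\sqrt d/128$. Within this family, $\epsilon^2/s\le\mathbb E(f_B-f_{B'})^2\le2\epsilon^2/s$. Thus
$$n\,\mathrm{KL}\le256\epsilon^2n/s\le256\epsilon^2s\log d\le\tfrac14\log J.$$
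So (5) holds with $\delta\asymp1/s$, and
$$\mathfrak M_{\rm adm}\ge\mathfrak M_{\rm cp}\gtrsim\lambda_-\min\{1,\sqrt{\log d/n}\}\qquad(n\le d^3).\tag{6}$$

**Step 3: unrestricted maps.** Keep this design and scalar noise, with $n$ arbitrary. For $\omega\in\{\pm1\}^{D^2}$, let $\Phi_\omega$ be a linear map with $\Phi_\omega(T_a)=\epsilon\omega_aT_a$. The packing fact gives $\log J\gtrsim d^2$ and $\delta\asymp\epsilon^2$, while $\mathrm{KL}\lesssim\epsilon^2$. Taking $\epsilon^2$ to be a small multiple of $\min\{1,d^2/n\}$ proves the bound for $\mathfrak M_{\rm lin}$.

**Step 4: positive maps.** We perturb the map $V\mapsto\mathrm{tr}(V)I$ at random. This exploits the large volume of the positive cone seen in [9, 10], restricted here to the span of the design. Put
$$\mu=\max\big\{1/d,\ \min\{1,\theta,\sqrt{d/n}\}\big\},\qquad m=\lceil d/(32\mu)\rceil,\qquad p=d(d+1)/2.$$
Then $\mu\le\theta$, $m\asymp d/\mu$ and $d/32\le m\le d^2/16$.

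Let $H_1,\dots,H_m$ be independent standard Gaussians in $\mathrm{Sym}(d)$. The singular values of a $p\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [18, Theorem II.13]. Take $t=d/5$, and apply Gaussian concentration to each $\|H_i\|$. With probability tending to one as $d\to\infty$, uniformly in $m$,
$$\max_i\|H_i\|\le3\sqrt d,\qquad\frac{d^2}{16}I\preceq\big(\langle H_i,H_j\rangle\big)_{i,j}\preceq4d^2I.\tag{7}$$

Let $\omega$ be uniform on $\{\pm1\}^{mp}$ and independent of the $H_i$. Use its entries as the coordinates of matrices $B_1^\omega,\dots,B_m^\omega$ in an orthonormal basis of $\mathrm{Sym}(d)$. For unit vectors $u,v$, put
$$Z(u,v)=\sum_i(u^\top H_iu)(v^\top B_i^\omega v).$$
In each summand the first factor is standard normal, and the second is sub-Gaussian with variance proxy one. Therefore $\mathbb Ee^{tZ(u,v)}\le(1-t^2)^{-m/2}\le e^{mt^2}$ for $t^2\le1/2$. The choice $t=\pm\frac18\sqrt{d/m}$ gives
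$$\mathbb P\big(|Z(u,v)|>40\sqrt{md}\big)\le2e^{d/64-5d}.$$
Take a union bound over two $\frac14$-nets of the sphere, each of size at most $9^d$. Since $Z$ is a quadratic form in each argument, passing from each net to the sphere costs a factor two. With probability tending to one,
$$\sup_{u,v}|Z(u,v)|\le160\sqrt{md}.\tag{8}$$

By Fubini's theorem, we can fix the $H_i$ so that (7) holds and at least half of all $\omega$ satisfy (8). Among these, choose a packing with Hamming distances above $mp/4$ and $\log J\gtrsim mp\asymp d^3/\mu$. For $0<\epsilon\le1$, define
$$\Phi_\omega(V)=\frac1{2d}\Big(\mathrm{tr}(V)I+\frac{\epsilon}{160\sqrt{md}}\sum_i\langle H_i,V\rangle B_i^\omega\Big).$$
By (8), $0\preceq\Phi_\omega(uu^\top)\preceq I/d$ for all unit $u$. Hence $\Phi_\omega$ is admissible.

Let $X$ be uniform on the $2m$ matrices $\pm H_j/(12\sqrt d)$, and let $Y\sim Q_{\Phi_\omega(X)}$. By (7), $\|\Phi_\omega(X)\|\le\|X\|\le1/4$, and (2) holds because $d/(36m)\le\mu$. For distinct members of the packing, (7) also gives
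$$\mathbb E\|\Phi_\omega(X)-\Phi_{\omega'}(X)\|_F^2\asymp\frac{\epsilon^2}{d^4m^2}\sum_j\Big\|\sum_i\langle H_i,H_j\rangle(B_i^\omega-B_i^{\omega'})\Big\|_F^2\asymp\frac{\epsilon^2p}{m}\asymp\epsilon^2d\mu.$$
Thus $\delta\asymp\epsilon^2\mu$, and Lemma 3 gives $\mathrm{KL}\lesssim\epsilon^2d^2\mu$. Condition (5) holds when $\epsilon^2$ is a small multiple of $\min\{1,d/(n\mu^2)\}$. We obtain
$$\mathfrak M_{\rm adm}\gtrsim\lambda_-\min\Big\{\mu,\frac d{n\mu}\Big\}=\lambda_-\begin{cases}\min\{1,\theta,\sqrt{d/n}\},&n\le d^3,\\ d^2/n,&n>d^3.\end{cases}\tag{9}$$
For $n>d^3$, the right side of (9) is at least $\lambda_-r_{\rm adm}$. For $n\le d^3$, the right sides of (6) and (9) sum to at least $\lambda_-r_{\rm adm}$. ∎
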